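# Geometric Convergence of Inexact Steepest Descent Characterizes Hilbert Spaces up to Isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canuto and Urban proved convergence in $\ell_p$ of a steepest descent method with inexact gradients and Wolfe stepsizes, and obtained a geometric rate for $p=2$. We show that no choice of the functional removes the restriction to Hilbert spaces. Let $J$ be any elliptic functional on a reflexive Banach space $V$ whose derivative is uniformly continuous on bounded sets. If $V$ is not isomorphic to a Hilbert space, then for a residual set of right-hand sides $f$ some run of the inexact method for $J-f$ fails to converge geometrically, however small the positive tolerance on the directions is. Next, suppose that $V$ contains $\ell_p$, $p>2$, and that $J$ is elliptic with exponent $p$, has a Lipschitz derivative on bounded sets, and has a continuous second derivative in one direction. Then the upper bound $O(k^{-1/(p-2)})$ on the error of all runs is sharp for this individual functional and a residual set of $f$. The $p$-Laplacian with $p>2$ is an example.

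**Keywords:** convex optimization, steepest descent method, lower bounds, Hilbert space characterization, adaptive methods, $p$-Laplacian.

**AMS MSC (2020):** 65K10, 46C15, 90C25

## 1. Introduction

Adaptive wavelet methods are often built by perturbing an iteration that converges in the underlying function space [4]. Their complexity analysis needs that iteration to converge geometrically. Canuto and Urban [3] applied this approach to convex minimization in Banach spaces. They use steepest descent with gradients of fixed relative accuracy and stepsizes satisfying Wolfe's conditions, and they prove convergence in $\ell_p$. Their geometric rate and optimal work estimate require $p=2$, strong convexity and a Lipschitz gradient.

These sufficient conditions cannot hold in other geometries. A space carrying a strongly convex function with Lipschitz derivative is isomorphic to a Hilbert space; see Borchard and Wachsmuth [2] and Kumar, Belkin and Pandit [10, Section 3.1]. The latter authors take this as an indication that linear rates are unlikely in other spaces. However, the failure of a sufficient condition does not determine the speed of an algorithm. For example, norm-based analyses of Schwarz methods for the $p$-Laplacian give algebraic rates [15], whereas Lee and Park [12] prove asymptotically linear convergence for nondegenerate finite element solutions.

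Other lower bounds do not settle the matter either. The oracle bounds of [6, 14] construct an unfavourable functional for a given method. The analysis of inexact descent in [8] and the necessary conditions for linear convergence in [1] are Euclidean. None of them excludes that a well chosen functional on $\ell_p$ or $W^{1,p}$ is minimized at a geometric rate.

We exclude this for every functional $J$ satisfying the general assumptions of [3]. We keep $J$ fixed and vary only the right-hand side $f$ in $J-f$. If $V$ is not isomorphic to a Hilbert space, two statements hold for a residual set of $f$. Even with exact directions and exact line search, one step has no local energy reduction factor below one (Theorem 3.2). With inexact directions and Wolfe stepsizes, some run from a prescribed starting point satisfies no error bound $C\rho^k$ with $\rho<1$ (Theorem 4.1). Neither result needs second derivatives or Lipschitz continuity.

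More information on $V$ gives algebraic bounds, again for some run and a residual set of $f$. If $V$ contains a complemented copy of $\ell_p$, $p\ne2$, the order of convergence is at most $\min(p,2)/|p-2|$ (Theorem 5.2). Let $p>2$, and suppose that $J$ is elliptic with exponent $p$, has a Lipschitz derivative on bounded sets, and has a continuous second derivative in one direction. Then the exact worst-case order is $1/(p-2)$, also with exact line search (Theorem 5.4).

The estimates of [3] hold for all permitted gradient errors and stepsizes. Accordingly, our lower bounds assert that a slow run exists, not that all runs are slow. Section 6.1 shows that Theorem 4.1 would be false for exact directions, and false with "all $f$" in place of a residual set.

The proofs compare the widths of level sets in different directions. Convex functions with uniformly round level sets were studied in $\mathbb R^n$ by Kovalev and Maldonado [9], and Naor [13] found related obstructions to quasisymmetric maps between Banach spaces. Our main difficulty is that a bound $C\rho^k$ tolerates long periods of stagnation. We must therefore slow down a single run at a fixed proportion of all scales, although the Hessian measure of the conjugate functional may be singular. To do so we postpone the choice of $f$, in the spirit of the resisting oracles of [14].

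Section 2 fixes the setting and constructs short steps. Section 3 treats one step, Section 4 treats entire runs, and Section 5 contains the rates. In Section 6 we return to the $p$-Laplacian and to the adaptive algorithm of [3].

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the scales and iteration indices under consideration, and $A\sim B$ if also $B\lesssim A$. Balls $B(x,r)$ are closed, and $p'=p/(p-1)$. A set is *residual* if its complement is meager.

## 2. Descent Methods in Banach Spaces

Let $V$ be a real reflexive Banach space. The norms of $V$ and $V'$ are both denoted by $\|\cdot\|$.

### 2.1. General Assumptions

The following conditions, taken from [3], are in force throughout.

**Assumption 2.1.** *The functional $J:V\to\mathbb R$ is Fréchet differentiable, and*

*(i) $J'$ is uniformly continuous on bounded sets;*

*(ii) $J$ is elliptic with some exponent $q>1$: for some $c_J>0$,*
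$$\langle J'(v)-J'(w),v-w\rangle\ge c_J\|v-w\|^q,\qquad v,w\in V.$$

In particular, $J$ and $J'$ are bounded on bounded sets. For $f\in V'$, the functional $J-f$ has a unique minimizer $u_f$, characterized by $J'(u_f)=f$. By (ii),
$$\|u_f-u_h\|\le(\|f-h\|/c_J)^{1/(q-1)}.\tag{2.1}$$
Hence the conjugate $J^*(f)=\langle f,u_f\rangle-J(u_f)$ is strictly convex and continuously differentiable, with derivative $u_f$. The energy error
$$E_f(v):=J(v)-\langle f,v\rangle+J^*(f)$$
satisfies, by (ii) and convexity,
$$\frac{c_J}{q}\|v-u_f\|^q\le E_f(v)\le\|J'(v)-f\|\,\|v-u_f\|.\tag{2.2}$$

We shall work with the second differences
$$\Delta(f;a):=J^*(f+a)+J^*(f-a)-2J^*(f)=E_{f+a}(u_f)+E_{f-a}(u_f).\tag{2.3}$$
To average them we use the following identity, valid for $\psi\in C^1(\mathbb R)$ and $t>0$:
$$\frac1{t^2}\int_A^B\big(\psi(\tau+t)+\psi(\tau-t)-2\psi(\tau)\big)\,d\tau=\int_{-1}^1(1-|x|)\big(\psi'(B+tx)-\psi'(A+tx)\big)\,dx.\tag{2.4}$$
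It is Taylor's formula for a primitive of $\psi$.

### 2.2. Directions, Stepsizes and Runs

Fix $0<\alpha<\beta<1$ and $0<\gamma<1$. The number $\gamma$ may be arbitrarily close to one.

**Definition 2.2.** *Let $g:=J'(v)-f\ne0$. A* step *for $f$ leads from $v$ to $v+\mu s$, where $\mu>0$, $\|s\|=1$ and*
$$\langle g,s\rangle<-\gamma\|g\|.\tag{2.5}$$
*It is a* Wolfe step *if*
$$E_f(v+\mu s)<E_f(v)+\alpha\mu\langle g,s\rangle,\qquad\langle J'(v+\mu s)-f,s\rangle>\beta\langle g,s\rangle.\tag{2.6}$$
*It is* line-minimizing *if $\mu$ minimizes $E_f(v+\mu s)$. A* run *is a finite or infinite succession of steps of one of these two kinds.*

Conditions (2.5) and (2.6) are conditions (4.5), (2.3) and (2.4) of [3], with strict inequalities. Strictness only strengthens our lower bounds. It also implies that a finite Wolfe run for $f$ is a Wolfe run for all right-hand sides near $f$.

**Lemma 2.3.** *Every infinite run for $f$ converges to $u_f$.*

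The standard proof is recalled in Appendix A.

### 2.3. Short Steps

Set
$$\delta:=\min\{(1-\gamma)/16,\ (\beta-\alpha)/8\}.$$
We call a step of length $\mu$ from $v$ *short* for $f$ if the set
$$\{w\in B(v,\mu):E_f(w)\le E_f(v)\}$$
contains a ball of radius $\delta\mu$. Short steps exist, and they can be chosen without knowing $f$ exactly.

**Lemma 2.4.** *Let $g=J'(v)-f\ne0$ and $H:=B(f,\delta\|g\|)$.*

*a.) There is a step from $v$ that, for every $h\in H$, is a short Wolfe step for $h$ and does not end at $u_h$.*

*b.) There is a short line-minimizing step for $f$ whose direction satisfies (2.5) for every right-hand side $h\in H$.*

*The directions can be taken from any prescribed dense subset of the unit sphere.*

*Proof.* Put $\gamma_1=(1+\gamma)/2$, $\beta_1=(\alpha+\beta)/2$ and
$$\mathcal C=\{s:\|s\|=1,\ \langle g,s\rangle<-\gamma_1\|g\|\}.$$
For $s\in\mathcal C$, let $\mu(s)>0$ solve
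$$\langle J'(v+\mu s)-f,s\rangle=\beta_1\langle g,s\rangle.$$
The left-hand side increases strictly to infinity with $\mu$. Thus $\mu(s)$ is well defined and continuous in $s$. Continuity of $J'$ at $v$ gives $m:=\inf_{\mathcal C}\mu>0$. Choose $s\in\mathcal C$ in the prescribed dense set with $\mu(s)<2m$, and take the stepsize $\mu(s)$.

For each $s'\in\mathcal C$, the slope of $E_f$ on $[v,v+\mu(s')s']$ is at most $\beta_1\langle g,s'\rangle$, with equality at the endpoint. Replacing $f$ by $h\in H$ changes each slope, and the norm of the residual, by at most $\delta\|g\|$. We have
$$2\delta\le\gamma_1-\gamma,\qquad 2\delta\le(\beta_1-\alpha)\gamma_1=(\beta-\beta_1)\gamma_1.$$
Therefore (2.5) and (2.6) hold for $h$, and all these slopes remain negative. In particular, the step does not end at $u_h$.

Let $s_0$ be a unit vector with $\langle g,s_0\rangle=-\|g\|$. If $\|x\|\le4\delta$, the direction of $s_0+x$ belongs to $\mathcal C$, because $(1-4\delta)/(1+4\delta)>\gamma_1$. Hence $v+\frac m2(s_0+x)$ lies in $B(v,m)$, and $E_h$ is at most $E_h(v)$ there. These points fill a ball of radius $2\delta m>\delta\mu(s)$. This proves a.).

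For b.), replace $\beta_1$ by zero in the definition of $\mu(s)$, and apply the last paragraph with $h=f$. The verification of (2.5) is unchanged. $\square$

**Lemma 2.5.** *Let $w_0,w_1,\dots$ be a run of short steps for $f$. For every nonzero $a\in V'$,*
$$\|w_k-w_0\|\le k\,\frac{2E_f(w_0)+\Delta(f;a)}{2\delta\|a\|}.$$

*Proof.* For all $w,w'\in V$,
$$0\le E_{f+a}(w)+E_{f-a}(w')=E_f(w)+E_f(w')+\Delta(f;a)-\langle a,w-w'\rangle.$$
A short step of length $\mu$ provides a ball of radius $\delta\mu$ on which $E_f\le E_f(w_0)$. Taking the supremum over $w,w'$ in this ball gives $2\delta\mu\|a\|\le2E_f(w_0)+\Delta(f;a)$. Now sum over the steps. $\square$

## 3. Error Reduction in a Single Step

The geometry of $V$ enters through the next lemma. It provides a segment along which $J^*$ is, on average, much less curved in a direction $a$ than in the direction of the segment. Extracting Euclidean norms from second derivatives on finite-dimensional subspaces is also the method of [2]. Here we use an averaged second derivative, which needs no regularity beyond $C^1$.

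**Lemma 3.1.** *Suppose that $V$ is not isomorphic to a Hilbert space. Let $U\subset V'$ be nonempty and open, and let $M\ge2$. There are $a,b\in V'$ with $\|a\|=M$ and $\|b\|=1$, a compact interval $I_0$ with $0<|I_0|\le1$, and a segment $f_\tau=f_0+\tau b\in U$, $\tau\in I_0$, such that*
$$\liminf_{N\to\infty}\frac1N\sum_{i=0}^N4^i\int_{I_0}\Delta(f_\tau;2^{-i}a)\,d\tau\le\nu(I_0).\tag{3.1}$$
*Here $\psi(\tau):=J^*(f_\tau)$ and $\nu([A,B]):=\psi'(B)-\psi'(A)$.*

*Proof.* Fix $y\in U$. Given a finite-dimensional subspace $F\subset V'$, choose a Euclidean structure on $F$. Choose a Euclidean ball $\Omega\subset F$ of $V'$-diameter at most one with $y+\Omega\subset U$, and put $\varphi(x)=J^*(y+x)$.

For nonzero $a\in F$, apply (2.4) on the chords of $\Omega$ parallel to $a$. Dominated convergence gives
$$\lim_{t\to0}\frac1{t^2}\int_\Omega\Delta(y+x;ta)\,dx=\int_{\partial\Omega}\partial_a\varphi\;(a\cdot\mathbf n)\,dS=:Q(a),$$
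where $\mathbf n$ is the outer normal. Thus $Q$ is a quadratic form. It is positive definite, since $\partial_a\varphi$ increases strictly along each chord.

Suppose that, for every $F$, we had $Q(a)>Q(b)$ whenever $\|a\|=M$ and $\|b\|=1$. Then every $F$ would be $M$-isomorphic to a Euclidean space, so $V'$ would have type 2 and cotype 2. By Kwapień's theorem [11], a space with these two properties is isomorphic to a Hilbert space. This contradicts the hypothesis on $V$. Hence there are $F,a,b$ with $\|a\|=M$, $\|b\|=1$ and $Q(a)\le Q(b)$.

Now decompose $\Omega$ into chords parallel to $b$. With the transversal measure given by Fubini's theorem, the right-hand side of (3.1) integrates over these chords to $Q(b)$. By Fatou's lemma, the left-hand side integrates to at most $Q(a)$. Some chord of positive length therefore satisfies (3.1). $\square$

Consider the local reduction factor of exact steepest descent with exact line search,
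$$\sigma(f):=\limsup_{v\to u_f}\ \inf_{\mu,s}\frac{E_f(v+\mu s)}{E_f(v)}\le1.$$
The infimum is over $\mu\ge0$ and unit vectors $s$ with $\langle J'(v)-f,s\rangle=-\|J'(v)-f\|$. In the setting of [3, Proposition 5.5] one has $\sigma(f)<1$.

**Theorem 3.2.** *Let Assumption 2.1 hold. If $V$ is not isomorphic to a Hilbert space, then $\sigma(f)=1$ for a residual set of $f\in V'$.*

*Proof.* Write $D_y(x):=E_{y+x}(u_y)$. Let $C_n$ be the closed set of all $f$ such that
$$D_{f-x}(x')\ge\tfrac1nD_{f-x}(x)\quad\text{whenever }\|x\|\le\tfrac1n\text{ and }\|x'-2x\|\le\|x\|.\tag{3.2}$$

(i) Suppose that $\sigma(f)<1$ and that $n$ is large. For $0<\|x\|\le1/n$, put $y=f-x$ and $v=u_y$. There are $\mu\ge0$ and a unit vector $s$ with $\langle x,s\rangle=\|x\|$ and $E_f(v)-E_f(v+\mu s)\ge E_f(v)/n$. If $\|x'-2x\|\le\|x\|$, then $\langle x'-x,s\rangle\ge0$. Hence
$$D_y(x')\ge E_{y+x'}(v)-E_{y+x'}(v+\mu s)\ge E_f(v)-E_f(v+\mu s)\ge\tfrac1nD_y(x).$$
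Thus $f\in C_n$. It remains to show that every $C_n$ has empty interior.

(ii) Otherwise there is a nonempty open set $U$ such that $D_y(x')\ge D_y(x)/n$ for all $y\in U$, all $x$ in a fixed ball about zero, and all $x'$ with $\|x'-2x\|\le\|x\|$.

The unit circle of a normed plane has length at most 8, by Gołąb's theorem [16]. Any two unit vectors of $V'$ are therefore joined by unit vectors $z_0,\dots,z_8$ with $\|z_{j+1}-z_j\|\le1/2$. Apply the inequality successively to the vectors $2^jtz_j$, and to their negatives. By (2.3),
$$\Delta(y;256\,tz_8)\ge n^{-8}\Delta(y;tz_0)$$
for all $y\in U$ and all small $t$.

Take $a,b$ from Lemma 3.1, and put $z_0=b$, $z_8=a/M$ and $t=2^{-i}M/256$. By (2.4), the left-hand side of (3.1) is at least $n^{-8}(M/256)^2\nu(I_0)$. This is impossible for $M>256n^4$. $\square$

## 4. Geometric Convergence

Theorem 3.2 leaves open whether poor steps are too rare to affect the rate. Our main result shows that, for the inexact method, they need not be rare.

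**Theorem 4.1.** *Let Assumption 2.1 hold, let $v_0\in V$, and suppose that $V$ is not isomorphic to a Hilbert space. For a residual set of $f\in V'$ there is an infinite Wolfe run from $v_0$ with*
$$\limsup_{k\to\infty}\|v_k-u_f\|^{1/k}=1.$$

The proof occupies the next three subsections.

### 4.1. A Tree of Intervals

Take the objects of Lemma 3.1, and put $\nu_0=\nu(I_0)$. The function $\psi'$ is continuous and strictly increasing. We can therefore divide each interval $I$, starting from $I_0$, into eight consecutive closed *children* $I^1,\dots,I^8$ of equal mass $\nu(I)/8$.

An interval of generation $j$ has mass $8^{-j}\nu_0$. By (2.1), $|I|\ge c_J\nu(I)^{q-1}$. Hence, for all large $n$,
$$|I|\ge8^{-qn}\quad\text{for every interval of generation at most }n.\tag{4.1}$$

Set
$$\theta:=8^{-32q},\qquad K:=64q/\theta,\qquad K_1:=8(K/\theta+1)/\theta.$$
These constants do not depend on $M$. Let $t(I)$ be the power of two in $[|I|,2|I|)$. We call $I$ *balanced* if all its children have length at least $\theta|I|$. They then have length at most $(1-\theta)|I|$. We call $I$ *good* if it is balanced and
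$$\int_I\Delta(f_\tau;t(I)a)\,d\tau\le K\,t(I)^2\,\nu(I).\tag{4.2}$$

**Lemma 4.2.** *For infinitely many $n$, the masses of the good intervals of generations $0,\dots,n-1$ add up to at least $n\nu_0/2$.*

*Proof.* Choose a large $N$ for which the sum in (3.1) is at most $2N\nu_0$. Put $n=\lfloor N/(3q)\rfloor$, so that $3qn\le N\le4qn$. The masses of all intervals of generations below $n$ add up to $n\nu_0$.

By telescoping and (4.1),
$$\sum_{\operatorname{gen}I<n}\frac{\nu(I)}8\sum_{l=1}^8\log\frac{|I|}{|I^l|}=\sum_{\operatorname{gen}I=n}\nu(I)\log\frac{|I_0|}{|I|}\le qn\nu_0\log8.$$
An unbalanced interval contributes at least $4q\,\nu(I)\log8$ to the left-hand side. The masses of the unbalanced intervals thus add up to at most $n\nu_0/4$.

Next, consider the balanced intervals with a given value of $t(I)$. A nested chain of $m$ such intervals satisfies $(1-\theta)^{m-1}>1/2$. Almost every point therefore belongs to at most $2/\theta$ of them. By (4.1), the values of $t(I)$ are among $2^{-i}$, $0\le i\le N$. Consequently, the masses of the balanced intervals violating (4.2) add up to at most
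$$\frac2{K\theta}\sum_{i=0}^N4^i\int_{I_0}\Delta(f_\tau;2^{-i}a)\,d\tau\le\frac{16qn\nu_0}{K\theta}=\frac{n\nu_0}4.\qquad\square$$

Within a good interval, we can choose the right-hand side so that any given point lies on a thin level set.

**Lemma 4.3.** *Let $I$ be good and let $v\in V$. There is a child of $I$ on which*
$$E_{f_\tau}(v)\ge\frac\theta8|I|\,\nu(I),\qquad\Delta\big(f_\tau;\tfrac12t(I)a\big)\le K_1E_{f_\tau}(v).$$

*Proof.* The function $e(\tau)=E_{f_\tau}(v)$ is nonnegative and differs from $\psi$ by an affine function. Suppose that $e'\ge0$ at the common endpoint of $I^4$ and $I^5$. Then $e'\ge\nu(I)/8$ on $I^6$, so $e\ge|I^6|\nu(I)/8$ on $I^7$. In the opposite case, symmetrically, $e\ge|I^3|\nu(I)/8$ on $I^2$. This gives the first inequality.

Let $\tau\in I^2\cup I^7$, $|x|\le\theta|I|$ and $t=t(I)$. Then $\tau\pm x\in I$. The points $f_\tau\pm\frac12ta$ are the midpoints of $f_{\tau+x}\pm ta$ and $f_{\tau-x}$. By convexity,
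$$\Delta(f_\tau;\tfrac12ta)\le\tfrac12\Delta(f_{\tau+x};ta)+\psi(\tau+x)+\psi(\tau-x)-2\psi(\tau)\le\tfrac12\Delta(f_{\tau+x};ta)+|I|\nu(I).$$
Average over $x$, and use (4.2) and $t<2|I|$. We obtain
$$\Delta(f_\tau;\tfrac12ta)\le(K/\theta+1)|I|\nu(I).$$
The second inequality now follows from the first. $\square$

### 4.2. A Slow Finite Run

**Proposition 4.4.** *Suppose that $V$ is not isomorphic to a Hilbert space. Let $U\subset V'$ be nonempty and open, $w_0\in V$ and $0<\rho<1$. For arbitrarily large $k$ there are $f\in U$ and a Wolfe run $w_0,\dots,w_k$ for $f$ with $\|w_k-u_f\|>\rho^k$.*

*Proof.* Put $c_0=\delta^2\theta/(512K_1)$, and choose $M\ge2$ with
$$\rho^{c_0M}<8^{-(q+1)}.\tag{4.3}$$
Construct the tree for these $U$ and $M$. Let $n$ be a large integer provided by Lemma 4.2.

(i) We attach a point $v_I$ to each interval $I$. Let $h$ be the right-hand side corresponding to the midpoint of $I$. Start at the point attached to the parent of $I$, or at $w_0$ if $I=I_0$. Take the steps of Lemma 2.4 a.) for $h$ as long as the residual has norm at least $|I|/\delta$. By Lemma 2.3 this process stops, and we call its endpoint $v_I$.

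For every $\tau\in I$, all the steps from $w_0$ to $v_I$ are short Wolfe steps for $f_\tau$, and
$$\|J'(v_I)-f_\tau\|\le2|I|/\delta.\tag{4.4}$$

(ii) For every good $I$ of generation below $n$, mark the child given by Lemma 4.3 for $v=v_I$. The marked masses add up to at least $n\nu_0/16$. Hence some branch $I_0\supset I_1\supset\dots\supset I_n$ contains at least $n/16$ marked intervals.

Choose $\tau\in I_n$ and put $f=f_\tau$. The points $v_{I_j}$ lie on one run for $f$. We continue this run indefinitely by Lemma 2.4 a.). Let $S$ be the set of $j$ for which $I_{j+1}$ is marked. For $j\in S$, Lemma 4.3 and (4.1) give
$$E_j:=E_f(v_{I_j})\ge\varepsilon_n:=\tfrac18\theta\nu_0\,8^{-(q+1)n}.$$

(iii) Each $j\in S$ causes a delay, but different delays may overlap. To count them, put
$$S_m=\{j\in S:2^{-m}\le E_j<2^{1-m}\},\qquad n_m=\#S_m,\qquad m\in\mathbb Z.$$
Suppose that $n_m\ge1$, and let $i$ and $l$ be the first and last elements of $S_m$. The intervals indexed by $S_m$ are balanced, so
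$$|I_i|/|I_l|\ge(1-\theta)^{-(n_m-1)}\ge\theta n_m.$$
The vector $a_i=\frac12t(I_i)a$ satisfies
$$\|a_i\|\ge M|I_i|/2,\qquad\Delta(f;a_i)\le K_1E_i\le2K_1E_l.$$
By Lemma 2.5, the $k$ steps following $v_{I_l}$ move the iterate by at most $4kK_1E_l/(\delta M|I_i|)$. By convexity and (4.4), they reduce the energy by at most
$$\frac{2|I_l|}{\delta}\cdot\frac{4kK_1E_l}{\delta M|I_i|}\le\frac{8kK_1}{\delta^2\theta Mn_m}E_l.$$
Therefore at least $\delta^2\theta Mn_m/(16K_1)$ iterates have energy in
$$[E_l/2,E_l]\subset[2^{-m-1},2^{1-m}).$$

(iv) An iterate is counted for at most two values of $m$, and $\sum_mn_m\ge n/16$. Thus at least $c_0Mn$ iterates have energy at least $\varepsilon_n/2$. The energies decrease, so
$$E_f(w_k)\ge\varepsilon_n/2\qquad\text{for }k=\lceil c_0Mn\rceil-1.$$
The iterates and their residuals are bounded independently of $n$, because $E_f(w_k)\le E_f(w_0)$ and $f$ lies on a fixed segment. Hence (2.2) gives $\|w_k-u_f\|\gtrsim8^{-(q+1)n}$. By (4.3), this exceeds $\rho^k$ when $n$ is large. $\square$

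### 4.3. Generic Right-Hand Sides

We use the Banach–Mazur game. Two players alternately choose nonempty open sets
$$U_1\supset W_1\supset U_2\supset W_2\supset\cdots.$$
If the second player has a strategy ensuring $\bigcap_mW_m\subset A$, then $A$ is residual [7, Theorem 8.33].

*Proof of Theorem 4.1.* The second player maintains a finite Wolfe run from $v_0$ that is valid for all right-hand sides in the current open set. Initially it has no steps.

Given $U_m$, the player applies Proposition 4.4 at the endpoint of this run, with $\rho_m=m/(m+1)$. This yields $f\in U_m$ and an extension of total length $k_m>k_{m-1}$ such that
$$\|v_{k_m}-u_f\|>\rho_m^{k_m}.$$
This inequality and the finitely many conditions (2.5), (2.6) persist on an open neighbourhood $W_m\subset U_m$ of $f$. For every right-hand side in $\bigcap_mW_m$, the resulting infinite run has the required property. $\square$

**Corollary 4.5.** *A reflexive space $V$ is isomorphic to a Hilbert space if and only if there are a functional satisfying Assumption 2.1, a point $v_0$, and a nonmeager set of right-hand sides for which every Wolfe run from $v_0$ converges geometrically. The constant and the rate may depend on the right-hand side and on the run.*

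*Proof.* One implication is Theorem 4.1. For the other, let $J$ be the square of an equivalent Hilbert norm, and apply Proposition 5.1 below. $\square$

## 5. Convergence Rates

We first recall the upper bound. It follows from a standard recursion (compare [15]), which is included in Appendix A.

**Proposition 5.1.** *Let $J'$ be Lipschitz on bounded sets. A step of either kind satisfies*
$$E_f(v)-E_f(v+\mu s)\ge\alpha\gamma^2(1-\beta)L^{-1}\|J'(v)-f\|^2,\tag{5.1}$$
*where $L$ is a Lipschitz constant of $J'$ on $\{E_f\le E_f(v)\}$. Every run converges geometrically if $q=2$, and satisfies $\|v_k-u_f\|\lesssim k^{-1/(q-2)}$ if $q>2$.*

For the rest of this section, fix $v_0\in V$ and a positive sequence $\omega_k$ decreasing to zero, as slowly as desired.

### 5.1. General Functionals

**Theorem 5.2.** *Let Assumption 2.1 hold, and let $V$ contain a complemented subspace isomorphic to $\ell_p$, where $1<p<\infty$ and $p\ne2$. Put $r_p=\min(p,2)/|p-2|$. For a residual set of $f$ there is a Wolfe run from $v_0$ with*
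$$\|v_k-u_f\|>\omega_kk^{-r_p}\quad\text{for infinitely many }k.$$

*Proof.* We describe one move in the game of Section 4.3. Let a finite run be given that is valid on an open set $U$. The constants below may depend on $U$, but not on the large integer $n$.

(i) The space $V'$ contains unit vectors $b_1,b_2,\dots$ with $\|\sum_{l\le i}\pm b_l\|\sim i^{1/p'}$. Fix $f_0\in U$ and a unit vector $b_0\in V'$. Put
$$z_0=Rn^{-1/2}b_0,\qquad z_l=Rn^{-1/p'}b_l\quad(1\le l\le n),\qquad y_i=f_0+\tau b_0+\sum_{l=1}^i\xi_lz_l.$$
Here $\tau$ is uniform on $[-R,R]$, the $\xi_l$ are uniform random signs, and all these variables are independent. We fix $R>0$, independently of $n$, so small that all points $y_i\pm z_l$ lie in $U$.

If $x,y$ range over bounded sets and $\|x\|\gtrsim1$, then Assumption 2.1 (i) gives $\|u_{y+x}-u_y\|\gtrsim1$. By ellipticity, (2.2) and (2.3), it follows that
$$\Delta(y;x)\sim1,\qquad\langle x,u_{y+x}-u_y\rangle\sim1.$$
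The first relation yields
$$\sum_{i=1}^n\mathbb E\,\Delta(y_{i-1};z_i)=2\,\mathbb E\,[J^*(y_n)-J^*(y_0)]=\mathbb E\,\Delta(y_0;y_n-y_0)\sim1.\tag{5.2}$$
This remains true with $f_0\pm z_0$ in place of $f_0$. The second relation and (2.4) give
$$\frac1{2R}\int_{-R}^R\Delta(y+\tau b_0;z_0)\,d\tau\sim\frac1n,\tag{5.3}$$
uniformly for $y$ in bounded sets.

(ii) Choose $i$ uniformly and independently in $\{1,\dots,n\}$, and put $y=y_{i-1}$. Set $(z,a)=(z_i,z_0)$ if $p>2$, and $(z,a)=(z_0,z_i)$ if $p<2$. In both cases $\|a\|/\|z\|=n^{|1/p-1/2|}$. By (5.2) and (5.3),
$$\mathbb E\,\Delta(y;z)\gtrsim1/n,\qquad\mathbb E\,\Delta(y\pm z;a)\lesssim1/n.$$
We can therefore fix a realization for which
$$\frac1n+\Delta(y+z;a)+\Delta(y-z;a)\lesssim\Delta(y;z).\tag{5.4}$$

(iii) Extend the run by the steps of Lemma 2.4 a.) for $y$, until it reaches a point $w$ with $\|J'(w)-y\|<\|z\|/\delta$. The extended run is valid for both $y+z$ and $y-z$. By convexity, $\Delta(y;z)\le\langle z,u_{y+z}-u_{y-z}\rangle$. Hence one choice of $f\in\{y+z,y-z\}$ satisfies
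$$d:=\|w-u_f\|\ge\frac{\Delta(y;z)}{2\|z\|}.$$
By (2.2) and (5.4), $E_f(w)+\Delta(f;a)\lesssim d\|z\|$.

Lemma 2.5 now provides $k_n\sim n^{|1/p-1/2|}$ further short steps that move the iterate by at most $d/2$. After these steps the error is at least
$$\frac d2\gtrsim\frac1{n\|z\|}\sim k_n^{-r_p}.$$
The total length $k$ of the run is at least $k_n$. For large $n$, the error therefore exceeds $\omega_kk^{-r_p}$. As before, the run and this inequality persist on a neighbourhood of $f$. $\square$

### 5.2. The Sharp Rate

We now assume that $q=p>2$ and that $J'$ is Lipschitz on bounded sets. We write
$$\partial_e^2J(v)=\frac{d^2}{dt^2}J(v+te)\Big|_{t=0}.$$
Positive curvature in a single direction improves Lemma 2.5.

**Lemma 5.3.** *Let $\|e\|=1$ and $\partial_e^2J\ge\kappa>0$ on $B(x,2R)$. For each $C\ge1$ there is $c>0$ such that the following holds for all sufficiently small $r>0$. If*
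$$u_f\in B(x,3R/2),\qquad\|J'(w_0)-f\|\le Cr^{p-1},\qquad\|w_0-u_f\|\ge r/C,$$
*then every run of short steps from $w_0$ satisfies $\|w_k-u_f\|\ge r/(2C)$ for $k\le cr^{2-p}$.*

*Proof.* By (2.1) and (2.2), $E_f(w_0)\lesssim r^p$. The level set $\{E_f\le E_f(w_0)\}$ lies within distance $O(r)$ of $u_f$, and hence in $B(x,2R)$.

Consider a short step of length $\mu$ from $v$, with residual $g$. Let $w$ be the centre of the associated ball. Then
$$\kappa\delta^2\mu^2\le E_f(w+\delta\mu e)+E_f(w-\delta\mu e)-2E_f(w)\le2\big(E_f(v)-E_f(w)\big)\le2\mu\|g\|.$$
Thus $\mu\lesssim\|g\|$. By (5.1), the squares of the steplengths add up to $O(E_f(w_0))$. The Cauchy–Schwarz inequality gives $\|w_k-w_0\|^2\lesssim kr^p$, which proves the claim. $\square$

**Theorem 5.4.** *Let $p>2$, and let $V$ contain a subspace isomorphic to $\ell_p$. Let Assumption 2.1 hold with $q=p$, and let $J'$ be Lipschitz on bounded sets. Suppose that $\partial_e^2J$ exists and is continuous on $V$ for one unit vector $e$.*

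*Then every run satisfies $\|v_k-u_f\|\lesssim k^{-1/(p-2)}$. For a residual set of $f$ there are a Wolfe run and a line-minimizing run from $v_0$, each satisfying*
$$\|v_k-u_f\|>\omega_kk^{-1/(p-2)}\quad\text{for infinitely many }k.$$

*Proof.* The upper bound is Proposition 5.1. For the lower bound we play the game once for each kind of run.

In the line-minimizing case, the second player records only the directions. For fixed directions, the minimizing stepsizes depend continuously on $f$, by strict monotonicity of the slopes. So do the iterates. Hence (2.5) and strict lower bounds on the error again persist on a neighbourhood.

It remains to describe the answer to an open set $U$. Constants may depend on $U$, but not on the large integer $n$.

(i) By strict convexity, $\partial_e^2J$ does not vanish identically on the open set $(J')^{-1}(U)$. There is therefore a ball $B(x,2R)$ in this set on which $\partial_e^2J\ge\kappa>0$.

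(ii) We find a point at which $J$ is flat in infinitely many directions. The argument, by choice of signs, is classical in the smoothness theory of Banach spaces; see [5].

Let $(e_i)$ be unit vectors equivalent to the basis of $\ell_p$, so that $\|\sum_{i\in A}\pm e_i\|\le C_0(\#A)^{1/p}$. Put $r=R/(C_0n^{1/p})$. Choose $C_1$ such that $C_1R^p/(2C_0^p)$ exceeds the oscillation of $J$ on $B(x,R)$. We claim that some $u\in B(x,R)$ satisfies
$$J(u+re_i)+J(u-re_i)-2J(u)\le C_1r^p\quad\text{for all large }i.\tag{5.5}$$
Otherwise, starting at $x$, we could add $n$ vectors $\pm re_i$ with distinct indices, each increasing $J$ by more than $C_1r^p/2$. All the points visited lie in $B(x,R)$. This contradicts the choice of $C_1$.

(iii) Put $f=J'(u)\in U$ and $t=2C_1r^{p-1}$. Extend the recorded run for $f$ by the steps of Lemma 2.4, until it reaches a point $w$ with $\|J'(w)-f\|<3t/\delta$. Let $X$ be the span of all the directions used since $v_0$.

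For large $i$ we have $\operatorname{dist}(e_i,X)\ge1/3$. Indeed, otherwise a subsequence of approximating points would converge in the finite-dimensional space $X$. Its limit would have norm at least $2/3$. Since $e_i\to0$ weakly, it would also have norm at most $1/3$.

Fix a large $i$. By the Hahn–Banach theorem there is $b\in V'$ with
$$b|_X=0,\qquad\langle b,e_i\rangle=1,\qquad\|b\|\le3.$$
Set $h=f+tb$. By (5.5), $E_f(u+re_i)\le tr/2$. Hence (2.2) gives
$$3t\|u-u_h\|\ge E_h(u)\ge E_h(u)-E_h(u+re_i)=tr-E_f(u+re_i)\ge tr/2.$$
Together with (2.1), this shows that $r/6\le\|u-u_h\|\lesssim r$. For large $n$ we thus have $u_h\in B(x,3R/2)$ and $h\in U$.

(iv) The run ending at $w$ is also a run for $h$. For Wolfe steps, this follows from $h\in U$ and Lemma 2.4. For line-minimizing steps, the same two facts give (2.5), and the stepsizes are unchanged because $b|_X=0$.

For both $f$ and $h$, the residual at $w$ is $O(r^{p-1})$. For at least one of them, the error at $w$ is at least $r/12$. Continue with short steps for that right-hand side. By Lemma 5.3, after $k_n\sim r^{2-p}$ further steps the error is still $\gtrsim r\sim k_n^{-1/(p-2)}$. For large $n$, the required strict inequality holds at the last index. This completes the move. $\square$

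**Remark 5.5.** The second derivative is used only in step (i). Without it, Theorem 5.2 gives the exponent $2/(p-2)$ when the copy of $\ell_p$ is complemented. We do not know whether this exponent can be lowered to $1/(p-2)$ in that generality.

## 6. Examples

### 6.1. The $p$-Laplacian

Let $p>2$, and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. As in [3, Section 7.1], take
$$V=W_0^{1,p}(\Omega),\qquad J(v)=\frac1p\|v\|^p=\frac1p\sum_{i=1}^d\int_\Omega|\partial_iv|^p.$$
This functional is elliptic with exponent $p$. By Hölder's inequality, $J'$ is Lipschitz on bounded sets and
$$\partial_e^2J(v)=(p-1)\sum_{i=1}^d\int_\Omega|\partial_iv|^{p-2}|\partial_ie|^2$$
is continuous. Functions with disjoint supports span a copy of $\ell_p$. Thus Theorem 5.4 applies.

Its hypotheses are invariant under equivalent renorming. Hence, for generic $f$, no preconditioning by a fixed equivalent norm improves the worst-case order $1/(p-2)$.

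In the natural norm, this example also shows that the two qualifications in Theorem 4.1 are necessary. First, let $f=0$. Then $\|J'(v)\|=\|v\|^{p-1}$, and (5.1) holds with $L\lesssim\|v\|^{p-2}$. Every run therefore converges geometrically, so exceptional right-hand sides exist.

Second, let $f\ne0$ and $v_0=0$, and use exact steepest descent directions. By homogeneity, all iterates lie on the line through $0$ and $u_f$. Exact line search finishes in one step. Wolfe steps converge geometrically, because $J$ has positive second derivative along this line at $u_f$. Thus exact directions give geometric convergence from zero for every $f$, whereas any positive tolerance permits the algebraic rate for generic $f$.

### 6.2. The Adaptive Algorithm

Let $V=\ell_p$, $1<p<\infty$, and let $v_0$ be finitely supported. By Lemma 2.4, all our directions may be taken finitely supported. We check that the resulting Wolfe runs are permitted executions of **MINIMIZE** under the hypotheses of [3, Theorem 4.13].

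Let $\gamma_0$ be the accuracy parameter of **APPROX-GRAD**, and put $\eta_0=(1-\gamma_0)/(1+\gamma_0)$. For a step with residual $g$ and direction $s$, set
$$G=-\|g\|\,\big(|s_\lambda|^{p-1}\operatorname{sign}s_\lambda\big)_\lambda.$$
This vector is finitely supported, has norm $\|g\|$, and has steepest descent direction $s$. By (2.5), $\|G+g\|>(1+\gamma)\|g\|$. If our $\gamma$ is close enough to one, uniform convexity of $\ell_{p'}$ gives $\|G-g\|\le\eta_0\|g\|$. Hence $G$ satisfies the requirements (4.2) and (4.3) of [3] with tolerance $\eta_0\|g\|$. These tolerances tend to zero, and our stepsizes are admissible outputs of **LINE-SEARCH**.

The coarsening parameter $\vartheta$ may be taken arbitrarily small in that theorem. The output $w$ of **COARSE**$[v,\vartheta]$ satisfies $\|w-v\|\le\vartheta/A$, where $A$ bounds the norms of both $J'(v)$ and $J'(w)$ restricted to $\operatorname{supp}v$. Ellipticity gives $c_J\|w-v\|^q\le2\vartheta$. For small $\vartheta$, no entry is discarded.

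Consequently, for $p\ne2$ and any functional satisfying Assumption 2.1, the conclusion of [3, Theorem 4.13] cannot be strengthened to geometric convergence on a nonmeager set of right-hand sides.

Finally, slow convergence is not confined to solutions that are hard to approximate. In wavelet coordinates, the regularized $p$-Laplacian of [3, Section 7.1] is
$$J(v)=\frac\varepsilon p\|v\|_{\ell_p}^p+\frac1p\|Tv\|_{W_0^{1,p}}^p,\qquad p>2,\quad\varepsilon>0.\tag{6.1}$$
The synthesis operator $T:\ell_p\to W_0^{1,p}(\Omega)$ is compact, since it factors through $B^{1+\varepsilon}_{p,p}(\Omega)$.

**Proposition 6.1.** *For the functional (6.1) and any finitely supported $v_0$, there are $f\in\ell_{p'}$ and a finitely supported Wolfe run from $v_0$ such that the best $N$-term approximation error of $u_f$ is $O(2^{-N})$, whereas*
$$\limsup_{k\to\infty}k^{1/(p-2)}\|v_k-u_f\|>0.$$

*Proof.* Let $(e_\lambda)$ be the unit vector basis. Lemma 5.3 applies with $x=e=e_1$ and $R=1/4$. We construct nested balls $B(u^{(m)},\varrho_m)$ whose centres have at most $m+1$ nonzero entries. With each ball we keep a finite run valid for all $f\in J'(B(u^{(m)},\varrho_m))$. Start with $u^{(0)}=e_1$, $\varrho_0=1/4$ and the run without steps.

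At stage $m$, choose a small $r\le\varrho_m/2$. By compactness, $Te_\lambda\to0$. Hence some $\lambda\notin\operatorname{supp}u^{(m)}$ satisfies
$$\|J'(u^{(m)}+re_\lambda)-J'(u^{(m)})\|\le2\varepsilon r^{p-1}.$$
Extend the run by Lemma 2.4 a.) for $J'(u^{(m)})$ until the residual is below $2\varepsilon r^{p-1}/\delta$. It is then valid for both minimizers $u^{(m)}$ and $u^{(m)}+re_\lambda$. One of them is at distance at least $r/2$ from the endpoint. Call it $u^{(m+1)}$.

By Lemma 5.3, a further extension reaches an index $k\gtrsim r^{2-p}$ at which the error exceeds $c\,k^{-1/(p-2)}$, with $c>0$ independent of $m$. Choose $\varrho_{m+1}\le\varrho_m/2$ so that the run and this inequality persist for all minimizers in $B(u^{(m+1)},\varrho_{m+1})$.

The balls have a common point $u$, and $\|u-u^{(m)}\|\le2^{-m}$. Take $f=J'(u)$. $\square$

This solution belongs to the unconstrained approximation class $\mathcal A^s$ for every $s>0$. Yet, for $s>1/(p-2)$, the error of this execution after $k$ descent steps is not $O(k^{-s})$. It therefore misses the optimal balance between work and accuracy even if every step is charged only one operation.

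## Appendix A. Proofs of Lemma 2.3 and Proposition 5.1

Write $g_k=J'(v_k)-f$ and $E_k=E_f(v_k)$. The energies decrease, so the iterates are bounded by (2.2).

For Lemma 2.3, suppose that $\|g_k\|\ge\eta>0$ for all $k$. By uniform continuity, there is $\bar\mu>0$ such that the slope of $E_f$ on $[v_k,v_k+\bar\mu s_k]$ is at most $\beta\langle g_k,s_k\rangle$ for every $k$. A step of either kind then has length at least $\bar\mu$ and reduces the energy by at least $\alpha\gamma\eta\bar\mu$. This cannot happen infinitely often. Thus $\inf_k\|g_k\|=0$. By (2.2) and monotonicity, $E_k\to0$ and $v_k\to u_f$.

For Proposition 5.1, the second inequality in (2.6) gives $L\mu\ge(1-\beta)\gamma\|g\|$. The first inequality then gives (5.1). A line-minimizing step reduces the energy at least as much as a Wolfe step in the same direction, so (5.1) holds for it too.

By (2.1) and (2.2), $E_k\lesssim\|g_k\|^{q/(q-1)}$. Therefore
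$$E_{k+1}\le E_k(1-cE_k^\lambda),\qquad\lambda=1-2/q,$$
for some $c>0$. For $q=2$ this is geometric decay. For $q>2$ it implies $E_{k+1}^{-\lambda}\ge E_k^{-\lambda}+c\lambda$, and hence $E_k\lesssim k^{-q/(q-2)}$. The error bounds follow from (2.2). $\square$
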